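# Fast policy learning "without" overlap: Pairwise pessimism and a chained empirical Bernstein inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a decision rule from $T$ rounds of batched or adaptively collected data, with i.i.d. contexts, bounded rewards and known propensities. Jin, Ren, Yang and Wang showed that maximizing a lower confidence bound gives a guarantee that involves only the overlap of the optimal policy. That guarantee is never better than order $T^{-1/2}$.

We compare policies in pairs instead. For classes of finite Natarajan dimension, we prove a data-dependent bound that needs no overlap assumption and implies their suboptimality bound up to a constant. It counts only the rounds in which the optimal action differs both from a rival's action and from the action most favored by the behavior policy.

The same learner adapts to a margin exponent $\kappa$, a bracketing entropy exponent $p$, and the tail exponent $\theta$ and decay exponent $\gamma<1$ of the optimal action's propensity. Up to logarithms its rate is $T^{-(1-\gamma)r}$, where $1/r=2-\kappa(1-p-\theta)$ if $p+\theta\le1$ and $1/r=1+p+\theta$ otherwise. For $\kappa>0$, $p+\theta\ne1$ and fixed confidence, minimax lower bounds match up to constants.

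Finally, at failure probability of order $T^{-2}$, every rule that scores each policy without reference to its rivals can lose a polynomial factor against our data-dependent bound. The results are statistical, and we do not give an efficient implementation.

## 1 Introduction

In policy learning, records of past decisions are used to choose a rule that maps individual characteristics to actions. The records $\{(X_t,A_t,Y_t)\}_{t=1}^T$ are usually of one of two kinds.

(a) **Batched data** come from one fixed behavior policy, as in a randomized trial.

(b) **Adaptively collected data** come from behavior policies that change with earlier outcomes, as in a bandit algorithm.

In both cases, the probability $e_t(x,a)$ of taking action $a$ in context $x$ can be tiny. Jin, Ren, Yang and Wang (2022) showed that this does little harm when the rarely taken actions are not those of the optimal policy $\pi^*$. Their method, pessimistic policy learning (PPL), maximizes a lower confidence bound (LCB) on the policy value. For $K$ actions and a class of Natarajan dimension $d$, its suboptimality satisfies, with probability $1-\delta$,

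$$
\mathcal L(\hat\pi)\le 2\beta\max\{V_{\rm s},V_{\rm p},V_{\rm h}\}(\pi^*),\qquad 
V_{\rm p}(\pi)=\frac1T\Big(\sum_{t=1}^T\frac1{e_t(X_t,\pi(X_t))}\Big)^{1/2}. \tag{1}
$$

Here $V_{\rm s}$ and $V_{\rm h}$ are two further inverse-propensity terms. For batched data, $\beta\asymp\sqrt{d\log(TK^2)+\log(1/\delta)}$. For adaptive data with all propensities above $\exp\{-(\log T)^\alpha\}$, $\beta$ has an extra factor $(\log T)^{\alpha/2}$.

Bound (1) is nearly optimal in the worst case. However, $V_{\rm p}\ge T^{-1/2}$ on every dataset, even when all nearly optimal policies almost coincide with $\pi^*$. Under uniform overlap, such problems admit much faster rates (Kitagawa and Tetenov, 2018; Bibaut et al., 2021). We ask whether these rates survive when only $\pi^*$ is covered, and how they change when even $\pi^*$ is covered weakly.

### 1.1 Pairwise pessimistic policy learning

To compare two policies, we restrict attention to the contexts where they disagree and compute an LCB for each policy there. Each LCB is built from a chain of estimates with their own clipping levels. The comparisons need not be transitive, so we combine them by elimination or by solving a zero-sum game. Besides the data and propensities, the learner needs only the policy class and $\delta$.

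| | Adaptive data | Overlap needed for | Faster rates under a margin |
|---|---|---|---|
| Kitagawa and Tetenov (2018) | no | all actions | yes |
| Bibaut et al. (2021) | yes | all actions | yes |
| Jin et al. (2022) | yes | $\pi^*$ | no |
| Gabbianelli et al. (2024); Sakhi et al. (2024); Ryu et al. (2025) | no | $\pi^*$ | no |
| This paper | yes | $\pi^*$, where it disagrees with good rivals | yes |

### 1.2 Preview of contributions

All results assume i.i.d. contexts, bounded rewards and known propensities.

(i) We prove an empirical Bernstein inequality for pairwise comparisons. It allows adaptive data and zero propensities (Theorem 3.1).

(ii) For Natarajan classes, we prove a localized data-dependent bound that implies (1) up to a constant and can be as small as $d\log(TK)/T$ at fixed confidence (Theorem 4.1).

(iii) At failure probability of order $T^{-2}$, no rule that scores policies separately attains this bound. The loss is a factor of at least order $T^{1/8}/\sqrt{\log T}$, even with two policies and batched data (Theorem 4.2).

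(iv) For Natarajan classes and classes of polynomial bracketing entropy, we obtain rates under a margin condition and weak, decaying overlap of $\pi^*$ (Corollary 5.2). For fixed parameters with $\kappa>0$ and $p+\theta\ne1$, they are minimax optimal up to constants (Theorem 5.3).

For example, suppose $e_t(x,\pi^*(x))\ge ct^{-\gamma}$. The rate $(d/T^{1-\gamma})^{1/2}$ of Jin et al., which holds up to logarithms, improves under a margin exponent $\kappa$ to $(d\log(TK)/T^{1-\gamma})^{1/(2-\kappa)}$.

## 2 Background

### 2.1 Data collecting process

Let $\mathcal H_t$ be the history before round $t$. The context $X_t\sim P_X$ is independent of $\mathcal H_t$, and $P_X$ is unknown. The action $A_t$ is drawn from $e_t(X_t,\cdot)$ on a set of $K\ge2$ actions. The function $e_t$ is determined by $\mathcal H_t$ and known to the learner. Rewards satisfy
$$Y_t\in[0,1],\qquad \mathbb E[Y_t\mid\mathcal H_t,X_t,A_t]=\mu(X_t,A_t).$$
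These assumptions hold throughout. Batched data are the case $e_t\equiv e$.

The *modal action* $m_t(x)$ maximizes $e_t(x,\cdot)$, with ties broken in a fixed order. The symbols $\mathbb E_X$ and $P_X$ integrate over a fresh context while holding the history fixed.

For simplicity, $T=2n$ with $n\ge2$, and $\delta\in(0,1/3)$. Put
$$J=\lceil\log_2n\rceil,\qquad s_j=2^{-j},\qquad \mathbb S=\{s_0,\dots,s_J\},\qquad \iota=\log\{(J+2)/\delta\}.$$
The constant $C$ may change from line to line.

### 2.2 Policy learning and the performance metric

Let $\Pi$ be a class of deterministic policies, taken countable to avoid measurability questions. Define
$$Q(\pi)=\mathbb E_X\,\mu(X,\pi(X)),\qquad \rho(\pi,\sigma)=P_X\{\pi(X)\ne\sigma(X)\}.$$
We assume that some $\pi^*\in\Pi$ maximizes $Q$ over $\Pi$, and write $\mathcal L(\pi)=Q(\pi^*)-Q(\pi)$. Note that $|Q(\pi)-Q(\sigma)|\le\rho(\pi,\sigma)$. A mixture $\nu$ of policies has value $Q(\nu)=\mathbb E_{\sigma\sim\nu}Q(\sigma)$. We impose no model on $\mu$, and $\Pi$ need not contain the unrestricted optimum.

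### 2.3 Policy class complexity

We use either of two conditions.

**(N)** The Natarajan dimension of $\Pi$ is at most $d$, where $1\le d\le n$. That is, there are no $d+1$ contexts, each with two distinct designated actions, on which $\Pi$ realizes all $2^{d+1}$ choices. In this case put $p=0$ and $H_0=d\log(eTK^2/d)$.

**(B)** There are $p>0$ and $H_0\ge1$ with the following property. For every $s\in(0,1]$, $\Pi$ can be partitioned into at most $\exp(H_0s^{-p})$ cells, and the policies in each cell agree outside a set of $P_X$-probability at most $s$.

Condition (B) is a bracketing condition. It covers, for example, rules with smooth decision boundaries (Mammen and Tsybakov, 1999). In both cases let
$$H(s)=H_0s^{-p}+\iota,\qquad\text{and let }\eta>0\text{ solve } H(\eta)=n\eta .$$
Then $\eta>1/n$. The learner does not need to know $p$ or $H_0$.

### 2.4 Related work

*Pessimism with importance weights.* The closest work is Jin et al. (2022). Later methods for batched data include implicit exploration (Gabbianelli et al., 2024), logarithmic smoothing (Sakhi et al., 2024) and betting (Ryu et al., 2025). Truncated inverse propensities like ours already appear in the first of these. Their bounds involve the comparator on all contexts and do not improve with a margin. They do adapt to the size of the rewards, which ours do not. Wan et al. (2026) extend pessimism to general risk functionals.

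*Fast rates.* Margin conditions go back to Mammen and Tsybakov (1999); see also Tsybakov (2004) and Massart and Nédélec (2006). Our lower bound adapts their hypercube and sparse constructions. Bibaut et al. (2021) treat adaptive data under uniform overlap, and allow stochastic policies. In our notation, their exponent is $1/\{2-\kappa(1-p)\}$ for $p<1$ and $1/(2p)$ for $p>1$. For deterministic policies, we obtain the first exponent without uniform overlap and improve the second to $1/(1+p)$.

*Behavior policies close to the optimum.* Rashidinejad et al. (2021) obtain fast rates from near-expert data on finite context spaces. Girard et al. (2025) obtain fast rates for an online algorithm whose own behavior policies converge to $\pi^*$. Our behavior policies are outside the learner's control and need not converge.

*Comparisons and chaining.* Several tools are borrowed. Selection by pairwise confidence bounds appears in Lepski (1991) and Catoni (2007), and pessimism relative to a baseline appears in Cheng et al. (2022). Our mixture is a maximal lottery (Fishburn, 1984; Dudík et al., 2015). Chaining with code lengths follows Audibert and Bousquet (2007), and estimating each link separately is an idea used by Bartl and Mendelson (2025). Xiao et al. (2021) study other limits of index-based offline algorithms.

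## 3 Pairwise pessimism

### 3.1 What limits a single lower confidence bound?

Two policies that agree on most contexts share most of their estimation error. A penalty computed for one policy at a time does not measure this cancellation. Estimating $Q(\pi)-Q(\sigma)$ directly does, but its error depends on the overlap of both policies. We therefore split the difference into two parts, each governed by the overlap of only one policy.

### 3.2 Construction of the confidence bounds

**Candidates.** Let $\rho_n$ be the disagreement frequency on $X_1,\dots,X_n$. For $0\le j\le J$, let $N_j$ be a maximal subset of $\Pi$ whose pairwise $\rho_n$-distances exceed $s_j$. Call $j$ *retained* if $\log|N_j|\le ns_j$. The set $N_0$ is a singleton, so $0$ is retained.

The candidate set $\Pi_0$ is the union of the retained $N_j$. For $\sigma\in\Pi_0$, put
$$\ell(\sigma)=\log(J+1)+\min\{\log|N_j|: j\text{ retained},\ \sigma\in N_j\}.$$
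Then $\sum_{\sigma\in\Pi_0} e^{-\ell(\sigma)}\le1$. Rounds $t>n$ are used for estimation.

**Links.** For $\tau\in\mathbb S\cup\{0\}$, let $[\pi\setminus\sigma]^\tau$ be the sequence of functions
$$(x,a)\mapsto \mathbf 1\{a=\pi(x)\ne\sigma(x),\ e_t(x,a)\ge\tau\},\qquad n<t\le T.$$
A *link* is a difference $f=[\pi\setminus\sigma]^\tau-[\pi'\setminus\sigma']^{\tau'}$ indexed by four candidates and two thresholds. Its code length is
$$\ell(f)=\ell(\pi)+\ell(\sigma)+\ell(\pi')+\ell(\sigma')+4\iota .$$
We estimate the linear functional
$$G(f)=\frac1n\sum_{t>n}\mathbb E_X\sum_af_t(X,a)\{\mu(X,a)-\mu(X,m_t(X))\}.$$
Writing $G(\pi,\sigma)=G([\pi\setminus\sigma]^0)$, we have
$$Q(\pi)-Q(\sigma)=G(\pi,\sigma)-G(\sigma,\pi).\tag{2}$$

**Estimates and widths.** Fix a clipping level $\lambda\in\mathbb S$. With $e(\cdot)=e_t(X_t,\cdot)$ and $m=m_t(X_t)$, define
$$\Gamma_t^\lambda(a)=\frac{\mathbf 1\{A_t=a\}-\mathbf 1\{A_t=m\}\,e(a)/e(m)}{\max\{e(a),\lambda\}}\,Y_t,\qquad 
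\hat G_\lambda(f)=\frac1n\sum_{t>n}\sum_af_t(X_t,a)\Gamma_t^\lambda(a).$$
Also let
$$u_t(x)=\sum_{a\ne m_t(x)}\frac{\lambda\,|f_t(x,a)|}{\max\{e_t(x,a),\lambda\}},\qquad 
\hat U_\lambda(f)=\frac1n\sum_{t>n}u_t(X_t),\qquad U_\lambda(f)=\frac1n\sum_{t>n}\mathbb E_Xu_t(X).$$
The width of the link is the observable quantity
$$W_\lambda(f)=6\hat U_\lambda(f)+\frac{14\,\ell(f)}{\lambda n}.$$

**Chains.** A *chain* for $(\pi,\sigma)$ is a sequence $0=g_0,g_1,\dots,g_k=[\pi\setminus\sigma]^0$ with $k\le J+2$, together with levels $\lambda_1,\dots,\lambda_k\in\mathbb S$. Each $g_i$ has the form $[\pi'\setminus\sigma']^\tau$ for candidates $\pi',\sigma'$. Zero is represented as $[\pi'\setminus\pi']^0$ with $\pi'\in N_0$.

Let $w(\pi,\sigma)$ be the minimum of $\sum_iW_{\lambda_i}(g_i-g_{i-1})$ over all chains. Let $\hat G(\pi,\sigma)=\sum_i\hat G_{\lambda_i}(g_i-g_{i-1})$ along a minimizing chain.

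**Theorem 3.1.** *For any $\Pi$ and any behavior policies, with probability at least $1-\delta$, all links $f$ and all $\lambda\in\mathbb S$ satisfy*
$$|\hat G_\lambda(f)-G(f)|\le W_\lambda(f)\le12\,U_\lambda(f)+\frac{26\,\ell(f)}{\lambda n}.\tag{3}$$
*On this event, $|\hat G(\pi,\sigma)-G(\pi,\sigma)|\le w(\pi,\sigma)$ for all $\pi,\sigma\in\Pi_0$.*

The proof is in Appendix A.

### 3.3 The algorithm

Compare two candidates through the difference of their LCBs,
$$\Delta(\pi,\sigma)=\{\hat G(\pi,\sigma)-w(\pi,\sigma)\}-\{\hat G(\sigma,\pi)-w(\sigma,\pi)\}.$$
The matrix $\Delta$ is antisymmetric. On the event of Theorem 3.1, identity (2) gives
$$Q(\pi)-Q(\sigma)\le\Delta(\pi,\sigma)+2w(\pi,\sigma).\tag{4}$$
The error term in (4) does not involve the rival's width $w(\sigma,\pi)$. We consider two outputs.

**A single policy.** For $k=1,\dots,J$, let
$$\Pi_k=\{\pi\in\Pi_{k-1}:\ w(\pi,\sigma)\le s_k\text{ and }\Delta(\sigma,\pi)\le3s_k\text{ for all }\sigma\in\Pi_{k-1}\}.$$
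Return any member $\hat\pi$ of the last nonempty set.

**A mixture.** The zero-sum game with payoff $\Delta$ has value zero. Return a distribution $\hat\nu$ on $\Pi_0$ such that $\mathbb E_{\sigma\sim\hat\nu}\Delta(\pi,\sigma)\le0$ for all $\pi\in\Pi_0$.

**Proposition 3.2.** *On the event of Theorem 3.1, every $\pi\in\Pi_0$ satisfies*
$$\mathcal L(\hat\pi)\le\max\Big\{12\mathcal L(\pi),\ \frac{12}n,\ \max_{\sigma\in\Pi_0}\big[24w(\pi,\sigma)-\mathcal L(\sigma)\big]\Big\}$$
*and $Q(\pi)-Q(\hat\nu)\le2\,\mathbb E_{\sigma\sim\hat\nu}w(\pi,\sigma)$.*

*Proof.* The second claim follows by averaging (4). For the first, write the right side as $12b$ and assume $b\le1$, since otherwise there is nothing to prove. Then $\mathcal L(\pi)\le b$ and
$$w(\pi,\sigma)\le b/2+\mathcal L(\sigma)/24\le\max\{b,\mathcal L(\sigma)/12\}.$$

We show by induction that whenever $s_k\ge b$, the set $\Pi_k$ contains $\pi$ and all its members have suboptimality at most $6s_k$. This is clear for $k=0$.

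For $\sigma\in\Pi_{k-1}$, the induction hypothesis gives $\mathcal L(\sigma)\le12s_k$, so $w(\pi,\sigma)\le s_k$. By (4) and antisymmetry,
$$\Delta(\sigma,\pi)\le Q(\sigma)-Q(\pi)+2w(\pi,\sigma)\le3s_k.$$
Hence $\pi\in\Pi_k$. If also $\sigma\in\Pi_k$, then $\Delta(\pi,\sigma)\le 3s_k$. So (4) gives $Q(\pi)-Q(\sigma)\le5s_k$, and $\mathcal L(\sigma)\le6s_k$.

Take the largest $k$ with $s_k\ge b$. Since $b\ge1/n$, we have $k\le J$. Therefore $\hat\pi\in\Pi_k$ and $\mathcal L(\hat\pi)\le6s_k\le12b$. ∎

## 4 Policy learning with Natarajan classes

### 4.1 Data-dependent upper bound

Under (N), put $D=d\log(eTK^2/d)+\log(1/\delta)$. Let $\mathcal T(\pi,\sigma)$ be the set of rounds $t\le T$ in which $\pi(X_t)$ equals neither $\sigma(X_t)$ nor $m_t(X_t)$. Define
$$R(\pi,\sigma)=\inf_{0<\lambda\le1}\Big\{\frac1T\sum_{t\in\mathcal T(\pi,\sigma)}\min\Big(1,\frac{\lambda}{e_t(X_t,\pi(X_t))}\Big)+\frac D{\lambda T}\Big\}.$$

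**Theorem 4.1.** *Assume (N). There is a universal constant $C$ such that, for batched or adaptive data, the following hold with probability at least $1-3\delta$, simultaneously for all $\pi\in\Pi$:*

*(a) $\displaystyle \mathcal L(\hat\pi)\le12\mathcal L(\pi)+\sup_{\sigma\in\Pi}\{C\,R(\pi,\sigma)-\mathcal L(\sigma)\}$;*

*(b) $Q(\pi)-Q(\hat\nu)\le C\,\mathbb E_{\sigma\sim\hat\nu}R(\pi,\sigma)$.*

The proof is in Appendix C. To compare with (1), let
$$V(\pi,\sigma)=\frac1T\Big(\sum_{t\in\mathcal T(\pi,\sigma)}\frac1{e_t(X_t,\pi(X_t))}\Big)^{1/2}\le V_{\rm p}(\pi).$$
When $V$ is finite, taking $\lambda=\min\{1,\sqrt D/(TV)\}$ gives $R\le2\sqrt D\,V+2D/T$. Part (a) with $\pi=\pi^*$ therefore yields
$$\mathcal L(\hat\pi)\le\sup_{\sigma\in\Pi}\big\{C\sqrt D\,V(\pi^*,\sigma)-\mathcal L(\sigma)\big\}+\frac{CD}T.\tag{5}$$

Since $\mathcal L\le1$ and $\min(1,D/T)\le\sqrt D\,V_{\rm p}(\pi^*)$, bound (5) implies $\mathcal L(\hat\pi)\le C\sqrt D\,V_{\rm p}(\pi^*)$. This is (1) up to a constant, without $V_{\rm s}$, $V_{\rm h}$, the factor $(\log T)^{\alpha/2}$, or a lower bound on the propensities.

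The polynomial gains come from three other features of (5).

- Rounds in which the rival agrees with $\pi^*$ cost nothing, even if the shared action has propensity zero.
- Rounds in which $\pi^*$ takes the modal action cost nothing. If it does so in all but $N$ rounds, the choice $\lambda=1$ gives $\mathcal L(\hat\pi)\le C(N+D)/T$.
- Each rival's suboptimality is subtracted, so clearly inferior rivals drop out.

### 4.2 Lower bound for index rules

An *index rule* uses the data to order all policies, and returns the top member of $\Pi$. The order may be randomized. It may depend on $P_X$, the behavior policy, $T$, $\delta$, $|\Pi|$ and $d$, but not otherwise on $\Pi$. PPL, implicit exploration, logarithmic smoothing and betting are index rules whenever their tuning and tie-breaking use $\Pi$ only through its size or dimension.

**Theorem 4.2.** *Let $K=2$, $d=1$ and $\delta=T^{-2}$. There is a universal $c_0>0$ such that the following holds for all large $T$, with $\phi=c_0T^{1/8}/\sqrt{\log T}$. There exist a context distribution, a fixed behavior policy and a finite class $\bar\Pi$ of Natarajan dimension one for which:*

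*(a) For every index rule, some two-element class $\Pi\subset\bar\Pi$ and some reward distribution make its output $\check\pi$ satisfy $\mathcal L(\check\pi)\ge\phi\max_{\sigma\in\Pi}R(\pi^*,\sigma)$ with probability at least $1/(10T)$.*

*(b) For every rule that returns one member $\check\pi$ of $\bar\Pi$, some $\pi\in\bar\Pi$ and some reward distribution give $Q(\pi)-Q(\check\pi)\ge\phi R(\pi,\check\pi)$ with probability at least $1/(10T)$.*

The proof is in Appendix D. The probability $1/(10T)$ is much larger than $3\delta$. Thus no sharper analysis of PPL could prove Theorem 4.1(a), and Theorem 4.1(b) cannot hold with a single member of $\Pi$ in place of the mixture. We do not claim a separation at constant confidence.

## 5 Fast rates with adaptively collected data

### 5.1 Data-dependent upper bound

Define
$$F(\tau)=\frac1n\sum_{t>n}P_X\{\pi^*(X)\ne m_t(X),\ e_t(X,\pi^*(X))<\tau\}.$$
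Let $\tau_j$ be the largest $\tau\in\mathbb S\cup\{0\}$ with $F(\tau)\le s_j$. It is a lower quantile of the optimal action's realized propensity, counting only contexts where that action is not modal.

**Theorem 5.1.** *Assume (N) or (B). There are constants $C_0,C$, depending only on $p$, such that with probability at least $1-2\delta$, every $k\ge0$ with $s_k\ge C_0\eta$ satisfies*
$$\mathcal L(\hat\pi)\le Cs_k+\sup_{\sigma\in\Pi}\Bigg\{C\sum_{\substack{0\le j\le k\\ s_j\le2\rho(\sigma,\pi^*)}}\sqrt{\frac{s_jH(s_j)}{n\tau_j}}-\mathcal L(\sigma)\Bigg\}.$$
*A summand with $\tau_j=0$ is read as $+\infty$.*

The sum is a localized entropy integral in which the entropy at scale $s$ is divided by the $s$-quantile of the overlap. The proof is in Appendix E.

### 5.2 Polynomial rates

Fix $c\in(0,1/4]$, $\gamma\in[0,1)$, $\theta\ge0$, $B\ge4$ and $\kappa\in[0,1]$.

**(O) Overlap of the optimal policy.** Almost surely, for all $t$ and all $s\in(0,1]$,
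$$P_X\{\pi^*(X)\ne m_t(X),\ e_t(X,\pi^*(X))<c\,t^{-\gamma}s^\theta\}\le s.$$

**(M) Margin.** For all $\pi\in\Pi$, $\rho(\pi,\pi^*)\le B\,\mathcal L(\pi)^\kappa$, with $0^0=1$.

The condition $e_t(x,\pi^*(x))\ge ct^{-\gamma}$ of Jin et al. implies (O) with $\theta=0$. Positive $\theta$ lets the optimal action's propensity approach zero within each round. Batched data correspond to $\gamma=0$. Condition (M) is vacuous when $\kappa=0$.

Define
$$r(q)=\begin{cases}\dfrac1{2-\kappa(1-q)},&0\le q\le1,\\[2mm] \dfrac1{1+q},&q>1,\end{cases}\qquad\quad
\Psi_q(\zeta)=\begin{cases}\zeta^{r(q)},&q\ne1,\\ \sqrt\zeta\,\log(e/\zeta),&q=1.\end{cases}$$

**Corollary 5.2.** *Assume (O), (M), and either (N) or (B). If $\max(H_0,\iota)\le T^{1-\gamma}$, then with probability at least $1-2\delta$,*
$$\mathcal L(\hat\pi)\le C\Big\{\Psi_{p+\theta}\Big(\frac{H_0}{T^{1-\gamma}}\Big)+\Psi_\theta\Big(\frac{\iota}{T^{1-\gamma}}\Big)\Big\}.$$
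*The constant $C$ depends only on $c,B,p,\theta,\kappa$.*

The learner uses none of the parameters in these conditions. The tail exponent $\theta$ simply adds to the entropy exponent $p$, and a margin improves the exponent exactly when $p+\theta<1$. For a Natarajan class with $\theta=0$ and $\kappa=1$, the rate is $D/T^{1-\gamma}$. Up to logarithms, this is the square of the rate of Jin et al.

### 5.3 Minimax lower bound

**Theorem 5.3.** *Let $K=2$. Fix $c,\gamma,\theta,B$ as above and $\kappa\in(0,1]$. Also fix either $d$ in (N) or $(H_0,p)$ in (B). There is $c'>0$ such that, for all large $T$, there exist $P_X$, a class $\Pi$ satisfying that complexity condition, and nonadaptive behavior policies with the following property. For every learner, some reward distribution satisfies (O) and (M) and gives*
$$\mathbb P\Big\{\mathcal L(\check\pi)\ge c'\big(H_0/T^{1-\gamma}\big)^{r(p+\theta)}\Big\}\ge\frac17 .$$
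*The learner may know $P_X$ and all parameters, and its output $\check\pi$ may be any randomized policy.*

The proof is in Appendix F. Suppose $\delta$ is fixed, $\kappa>0$ and $p+\theta\ne1$. Then the first term of Corollary 5.2 dominates for large $T$. Under (N) this is because $\iota\le CH_0$, and under (B) it is because $r$ is strictly decreasing. The upper and lower bounds therefore agree up to constants, including the factor $\log T$ in $H_0$ under (N).

## 6 Discussion

Overlap of the optimal policy is needed only where that policy departs from the modal action and from its strong rivals. Exploiting this fully at high confidence requires comparing policies directly.

Several questions remain. A logarithmic gap persists at $p+\theta=1$, and we do not claim sharp logarithmic factors when $\kappa=0$. Our widths do not adapt to the variance of the rewards. The learner also enumerates nets and chains, so an efficient implementation would need further ideas.

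## Appendix A Proof of Theorem 3.1

We first record a Chernoff bound. Let $v_t\in[0,1]$ be adapted, and write $\mathbb E_t$ for expectation given the past. By convexity,
$$\mathbb E_te^{-v_t}\le e^{-\mathbb E_tv_t/2},\qquad \mathbb E_te^{v_t}\le e^{2\mathbb E_tv_t}.$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-\ell}$,
$$\sum_t\mathbb E_tv_t\le2\sum_tv_t+2\ell,\qquad\sum_tv_t\le2\sum_t\mathbb E_tv_t+\ell.\tag{6}$$

Now condition on the first $n$ rounds. Fix a link $f$ and $\lambda\in\mathbb S$, and write $\ell=\ell(f)$, $U=U_\lambda(f)$ and $\hat U=\hat U_\lambda(f)$. Each $f_t$ is determined by $\mathcal H_t$, and $\sum_a|f_t(x,a)|\le2$.

The score $\Gamma_t^\lambda(m)$ of the modal action is zero. For $a\ne m$, put $h(a)=\lambda/\max\{e(a),\lambda\}$. Since $e(a)\le e(m)$, we have $|\lambda\Gamma_t^\lambda(a)|\le1$ and
$$\mathbb E[(\lambda\Gamma_t^\lambda(a))^2\mid\mathcal H_t,X_t]\le\frac{\lambda^2\{e(a)+e(a)^2/e(m)\}}{\max\{e(a),\lambda\}^2}\le2\lambda h(a).$$
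Moreover,
$$\mathbb E[\Gamma_t^\lambda(a)\mid\mathcal H_t,X_t]=\frac{e(a)}{\max\{e(a),\lambda\}}\{\mu(X_t,a)-\mu(X_t,m)\}.$$
This differs from $\mu(X_t,a)-\mu(X_t,m)$ by at most $\mathbf 1\{e(a)<\lambda\}\le h(a)$.

Let $\xi_t=(\lambda/2)\sum_af_t(X_t,a)\Gamma_t^\lambda(a)$. Then $|\xi_t|\le1$, and Cauchy–Schwarz gives $\mathbb E_t\xi_t^2\le\lambda\mathbb E_Xu_t(X)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E_t\exp\{\pm(\xi_t-\mathbb E_t\xi_t)-\lambda\mathbb E_Xu_t(X)\}\le1.$$
Thus $|\sum_{t>n}(\xi_t-\mathbb E_t\xi_t)|\le\lambda nU+\ell$ with probability at least $1-2e^{-\ell}$. Multiplying by $2/(\lambda n)$ and adding the bias, which is at most $U$, gives
$$|\hat G_\lambda(f)-G(f)|\le3U+2\ell/(\lambda n).$$
Inequality (6) with $v_t=u_t(X_t)/2$ gives $U\le2\hat U+4\ell/n$ and $\hat U\le2U+2\ell/n$. Together these prove (3) for this pair $(f,\lambda)$, with failure probability at most $4e^{-\ell(f)}$.

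Summing over the four candidates and over $(\tau,\tau',\lambda)$ bounds the total failure probability by $4(J+2)^3e^{-4\iota}\le\delta$. The last claim follows by adding (3) along a chain. ∎

## Appendix B The candidate set

We use two published results.

1. A class of Natarajan dimension at most $d$ has at most $(eNK^2/d)^d$ restrictions to any $N\ge d$ points (Haussler and Long, 1995).
2. Let a family of sets have at most $S$ traces on any $2n$ points, and let $P_n$ be the empirical measure of $n$ i.i.d. draws from $P$. With probability at least $1-\delta$, all its members satisfy $P(E)\le2P_n(E)+4\log(4S/\delta)/n$. The same statement holds with $P$ and $P_n$ exchanged. Both follow from the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1).

**Lemma B.1.** *Assume (N) or (B). There are $C_0\ge1$ and $C$, depending only on $p$, such that with probability at least $1-\delta$:*

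*(i) every $j$ with $s_j\ge C_0\eta$ is retained and satisfies $\log|N_j|\le CH(s_j)$;*

*(ii) for these $j$, every $\pi\in\Pi$ is within $\rho$-distance $3s_j$ of $N_j$;*

*(iii) every candidate satisfies $\ell(\sigma)\le Cn\eta$.*

*Proof.* If $\eta>1$, parts (i) and (ii) are vacuous, and (iii) follows from the retention rule and $\iota\le n\eta$. Assume $\eta\le1$. We first show that, with probability at least $1-\delta$,
$$\rho\le2\rho_n+C\eta\ \text{ on }\Pi\times\Pi,\qquad \log|N_j|\le CH(s_j)\ \text{ whenever }s_j\ge C\eta.\tag{7}$$

Under (N), the first cited result gives $\log|N_j|\le H_0$. It also shows that the disagreement sets have at most $e^{2H_0}$ traces on $2n$ points. The second result then gives (7).

Under (B), take the partition at scale $\eta$, which has at most $e^{n\eta}$ cells, and choose one representative per cell. Apply (6) with $\ell=4n\eta$ to the exceptional set of each cell and to the disagreement set of each pair of representatives. The total failure probability is at most $4e^{-2n\eta}\le\delta$.

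On the complementary event, each policy is within $C\eta$ of its representative in both $\rho$ and $\rho_n$. The triangle inequality then gives $\rho\le2\rho_n+C_1\eta$ and $\rho_n\le2\rho+C_1\eta$ for a constant $C_1$. If $s_j\ge2C_1\eta$, distinct members of $N_j$ are more than $s_j/4$ apart in $\rho$. They therefore lie in different cells at scale $s_j/4$, so $\log|N_j|\le4^pH_0s_j^{-p}$. This proves (7).

For $s_j\ge C_0\eta$ with $C_0$ large, we have $CH(s_j)\le Cn\eta\le ns_j$, which gives (i). By maximality, $N_j$ is an $s_j$-net for $\rho_n$, so (7) gives (ii). For (iii), use (i) when $s_j\ge C_0\eta$ and the retention rule otherwise, together with $\log(J+1)\le\iota\le n\eta$. ∎

## Appendix C Proof of Theorem 4.1

Here $\eta\asymp D/T$ and $R\ge D/T$. If $C_0\eta>1$, both claims are trivial for large $C$. Otherwise, work on the events of Theorem 3.1 and Lemma B.1.

Let $\rho_n'$ be the disagreement frequency on $X_{n+1},\dots,X_T$. By the results cited in Appendix B, $\rho_n'\le2\rho+CD/T$ on $\Pi\times\Pi$, outside a further event of probability $\delta$.

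Fix $\pi\in\Pi$. Lemma B.1(ii), at the smallest scale $s_j\ge C_0\eta$, provides a candidate $\tilde\pi$ with $\rho(\pi,\tilde\pi)\le CD/T$. Hence also $\rho_n'(\pi,\tilde\pi)\le CD/T$.

For $\sigma\in\Pi_0$, use the chain with the single link $f=[\tilde\pi\setminus\sigma]^0$. Lemma B.1(iii) gives $\ell(f)\le CD$. Each summand of $\hat U_\lambda(f)$ is at most one, so
$$\hat U_\lambda(f)\le\rho_n'(\pi,\tilde\pi)+\frac2T\sum_{t\in\mathcal T(\pi,\sigma)}\min\Big(1,\frac\lambda{e_t(X_t,\pi(X_t))}\Big).$$
Thus $w(\tilde\pi,\sigma)$ is at most a constant times the objective defining $R(\pi,\sigma)$, at every $\lambda\in\mathbb S$.

Rounding $\lambda\in[s_J,1]$ down to $\mathbb S$ at most doubles this objective. If $\lambda<s_J$, the objective is at least $\max(1/2,D/T)$, and hence at least a third of its value at $\lambda=1$. Therefore
$$w(\tilde\pi,\sigma)\le C\,R(\pi,\sigma).$$

Apply Proposition 3.2 to $\tilde\pi$, and use $|Q(\pi)-Q(\tilde\pi)|\le CD/T$. In (b), the additive $CD/T$ is absorbed because $R\ge D/T$. In (a), it is absorbed by enlarging $C$, because the supremum includes $\sigma=\pi^*$. ∎

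## Appendix D Proof of Theorem 4.2

**Construction.** Let $N=\lfloor\sqrt T\rfloor$ and let the actions be $0$ and $1$. There are three kinds of context.

- Contexts $z_1,\dots,z_N$ each have mass $T^{-3/8}/N$, and action $1$ has propensity $0$ there.
- Contexts $x_1,\dots,x_N$ each have mass $1/(2N)$, and action $1$ has propensity $1/3$ there.
- One further context carries the remaining mass, and action $0$ is always taken there.

Action $0$ is modal everywhere. For $0\le i\le N$, let $\pi_i$ take action $1$ exactly on $z_1,\dots,z_i,x_{i+1},\dots,x_N$. Let $\bar\Pi=\{\pi_0,\dots,\pi_N\}$. At each context, $\pi_i$ changes at most once as $i$ grows. So any two contexts show at most three patterns, and $\bar\Pi$ has dimension one.

We use $N+1$ instances with Bernoulli rewards. All means are $1/2$, except as follows.

*Instance $0$* has $\mu(z_j,1)=0$ for all $j$. Then
$$Q(\pi_0)-Q(\pi_N)=T^{-3/8}/2,\qquad R(\pi_0,\pi_N)\le\inf_{0<\lambda\le 1}\{3\lambda+D/(\lambda T)\}\le C\sqrt{\log T/T}.$$

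*Instance $i\ge1$* has $\mu(x_i,1)=1/2-g$, where $g=\frac14\sqrt{N/T}$. Then
$$Q(\pi_i)-Q(\pi_{i-1})=g/(2N)\ge T^{-3/4}/8.$$
The set $\mathcal T(\pi_i,\pi_{i-1})$ consists of the visits to $z_i$. By the second inequality of (6) and the choice $\lambda=1$, we have $R(\pi_i,\pi_{i-1})\le CT^{-7/8}$ with probability at least $1-T^{-2}$.

Put $\pi_{-1}=\pi_N$. For a small enough $c_0$, each instance $i\in\{0,\dots,N\}$ then satisfies
$$Q(\pi_i)-Q(\pi_{i-1})\ge\phi R(\pi_i,\pi_{i-1})\quad\text{with probability at least }1-T^{-2}.\tag{8}$$

**Change of measure.** Let $\mathbb P_i$ be the law of the data and the learner's randomness in instance $i$. Action $1$ is never observed at any $z_j$. So for $i\ge1$, the one-round $\chi^2$-divergence of $\mathbb P_0$ from $\mathbb P_i$ is
$$\frac1{6N}\cdot\frac{g^2}{1/4-g^2}\le\frac1{18T}.$$
Thus $\mathbb E_i(d\mathbb P_0/d\mathbb P_i)^2\le e^{1/18}\le2$. By Cauchy–Schwarz, $\mathbb P_i(E)\ge\mathbb P_0(E)^2/2$ for every event $E$. This is also true for $i=0$.

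**Conclusion.** For (a), let $E_i$ be the event that the order used for two-element classes places $\pi_{i-1}$ above $\pi_i$. An order has no cycles, so at least one of $E_0,\dots,E_N$ occurs. For (b), let $E_i=\{\check\pi=\pi_{i-1}\}$. Again at least one of these occurs.

In either case, some $i$ has $\mathbb P_0(E_i)\ge1/(N+1)$, and hence $\mathbb P_i(E_i)\ge1/(8T)$. For large $T$, the intersection of $E_i$ with the event in (8) has $\mathbb P_i$-probability at least $1/(10T)$.

For (b), take $\pi=\pi_i$. For (a), take $\Pi=\{\pi_{i-1},\pi_i\}$ and note that $R(\pi_i,\pi_i)=D/T\le R(\pi_i,\pi_{i-1})$. ∎

## Appendix E Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** Work on the events of Theorem 3.1 and Lemma B.1, and fix $k$ with $s_k\ge C_0\eta$. Write $|f|=U_1(f)$, which is an $L_1$ seminorm over non-modal actions.

For $j\le k$, choose $\pi_j\in N_j$ within $\rho$-distance $3s_j$ of $\pi^*$. Then $\mathcal L(\pi_k)\le3s_k$. By Proposition 3.2, it suffices to show that, for every candidate $\sigma$, the width $w(\pi_k,\sigma)$ is at most $Cs_k$ plus $C$ times the sum in the theorem.

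If $\rho(\sigma,\pi^*)\le s_k$, use the single link $f=[\pi_k\setminus\sigma]^0$ with $\lambda=1$. It has $|f|\le4s_k$ and $\ell(f)\le Cn\eta$. So (3) gives $w(\pi_k,\sigma)\le Cs_k$.

Otherwise, let $i$ be the largest index with $s_i\ge\rho(\sigma,\pi^*)$. Then $i<k$ and $s_i<2\rho(\sigma,\pi^*)$. We may assume $\tau_k>0$, since otherwise the sum is infinite. For $i\le j\le k$, choose $\sigma_j\in N_j$ within $3s_j$ of $\sigma$, and put
$$g_j=[\pi_j\setminus\sigma_j]^{\tau_j},\qquad g^*=[\pi^*\setminus\sigma]^0.$$

The pairs $(\pi_j,\sigma_j)$ and $(\pi^*,\sigma)$ differ on a set of probability at most $6s_j$. Thresholding $g^*$ at $\tau_j$ removes seminorm at most $F(\tau_j)\le s_j$. Hence
$$|g_j-g^*|\le13s_j,\qquad|g^*|\le s_i.$$

Use the chain $0,g_i,\dots,g_k,[\pi_k\setminus\sigma]^0$. Its thresholds depend on the data, which is allowed because (3) holds for all links at once.

The link $f_j$ ending at $g_j$ has $|f_j|\le39s_j$ and $\ell(f_j)\le CH(s_j)$. Since $\tau_j$ is nonincreasing in $j$, this link vanishes wherever $e_t<\tau_j$. Therefore $U_\lambda(f_j)\le39\lambda s_j/\tau_j$.

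The number $\{\tau_jH(s_j)/(ns_j)\}^{1/2}$ lies in $[s_J,1]$, because both $\tau_j$ and $H(s_j)/(ns_j)$ do. Let $\lambda_j$ be this number rounded down to $\mathbb S$. Then (3) gives
$$W_{\lambda_j}(f_j)\le C\sqrt{s_jH(s_j)/(n\tau_j)}.$$

The last link has seminorm at most $19s_k$ and code length at most $Cn\eta$. With $\lambda=1$, its width is at most $Cs_k$. Adding the widths completes the proof. ∎

**Proof of Corollary 5.2.** Put
$$(\zeta_1,q_1)=(H_0/T^{1-\gamma},\,p+\theta),\qquad(\zeta_2,q_2)=(\iota/T^{1-\gamma},\,\theta),\qquad\varepsilon=\max_{l=1,2}\zeta_l^{1/(1+q_l)}.$$
Since $r(q)\le1/(1+q)$, we have $\varepsilon\le\max_l\Psi_{q_l}(\zeta_l)$. The equation for $\eta$ gives $\eta^{1+p}\le4\zeta_1$ or $\eta\le4\zeta_2$. Hence $\eta\le4\varepsilon$.

Let $C_2=\max(4C_0,2/c)$. If $C_2\varepsilon>1$, the claim is trivial. Otherwise, apply Theorem 5.1 with the largest $k$ such that $s_k\ge C_2\varepsilon$. Then $s_k\le2C_2\varepsilon$.

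For $j\le k$, condition (O) gives $F(cT^{-\gamma}s_j^\theta)\le s_j$. Also,
$$cT^{-\gamma}s_j^\theta\ge cT^{-\gamma}s_j^{1+q_1}\ge cC_2H_0/T\ge s_J.$$
Rounding down to the grid gives $\tau_j\ge(c/2)T^{-\gamma}s_j^\theta$. The $j$th summand in Theorem 5.1 is therefore at most $C\sum_{l=1}^2(\zeta_ls_j^{1-q_l})^{1/2}$. We sum over $j$ separately for each pair $(\zeta,q)=(\zeta_l,q_l)$.

- If $q>1$, the sum is at most $C(\zeta s_k^{1-q})^{1/2}\le C\zeta^{1/(1+q)}$.
- If $q=1$, it is at most $C(k+1)\sqrt\zeta\le C\sqrt\zeta\log(e/\zeta)$.
- If $q<1$, condition (M) and Young's inequality bound it by
$$C\sqrt{\zeta\,\rho(\sigma,\pi^*)^{1-q}}\le C\sqrt\zeta\,\mathcal L(\sigma)^{\kappa(1-q)/2}\le\tfrac12\mathcal L(\sigma)+C\zeta^{r(q)}.$$

The term $-\mathcal L(\sigma)$ in Theorem 5.1 cancels the at most two terms $\frac12\mathcal L(\sigma)$. ∎

## Appendix F Proof of Theorem 5.3

**Parameters.** Let $q=p+\theta$. Put $\chi=\kappa$ if $q\le1$ and $\chi=1$ otherwise, so that $1/r(q)=2-\chi(1-q)$. For a small constant $c_1>0$, set
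$$\varepsilon=(c_1H_0/T^{1-\gamma})^{r(q)},\qquad z=\varepsilon^\chi,\qquad g=\varepsilon^{1-\chi}/4.$$
Choose a number of blocks $b$ and a block size $M$ as follows.

- Under (N), take $b=d$ and $M=\lfloor1/z\rfloor$.
- Under (B), take $b=\lfloor H_0(4z)^{-p}/\log4\rfloor$ and $M=4$.

Since $z$ decays polynomially in $T$, all large $T$ satisfy $\varepsilon\le1$, $M\ge4$, $Mz\le1$ and
$$b\log M\ge c_2H_0z^{-p}.\tag{9}$$
Here $c_2>0$ does not depend on $c_1$.

**Instances.** There are contexts $(i,k)\in[b]\times[M]$, each of mass $z/b$, and one context carrying the remaining mass. For $v\in[M]^b$, let $\pi_v$ take action $1$ exactly at the contexts $(i,v_i)$. Let $\Pi=\{\pi_v\}$.

Set $e_t(x,1)=ct^{-\gamma}z^\theta$, so action $0$ is modal. In instance $v$, rewards are Bernoulli with
$$\mu(x,0)=\tfrac12,\qquad\mu(x,1)=\tfrac12+g\{2\pi_v(x)-1\}.$$
Then $\pi^*=\pi_v$, and $\mathcal L(\pi)=g\,\rho(\pi,\pi_v)$ for every deterministic policy $\pi$.

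**The conditions hold.**

- *(N).* No policy takes action $1$ twice in one block or at the remaining context, so the dimension is at most $b=d$.
- *(B).* One cell suffices if $s\ge4z$. If $s<4z$, the $4^b\le\exp(H_0s^{-p})$ singletons suffice.
- *(O).* The event in (O) is empty for $s\le z$, and otherwise has probability at most $z<s$.
- *(M).* All distances in $\Pi$ are at most $2z$, and $y\mapsto y^{1-\kappa}$ is nondecreasing. So it suffices to check distance $2z$, where $B(2gz)^\kappa=B(\varepsilon/2)^\kappa\ge2\varepsilon^\kappa\ge2z$.

**Information.** Suppose $v$ and $v'$ differ in one coordinate. Their reward laws then differ at two contexts of mass $z/b$ each. The Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm g$ is at most $64g^2/3$, and $\sum_{t\le T}t^{-\gamma}\le T^{1-\gamma}/(1-\gamma)$. Therefore
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le\frac{C_\gamma\,g^2z^{1+\theta}T^{1-\gamma}}b=\frac{C_\gamma\,c_1H_0z^{-p}}{16\,b},$$
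where $C_\gamma$ depends only on $\gamma$. By (9), this is at most $(\log M)/4$ when $c_1$ is small.

**Decoding.** Draw $v$ uniformly. Let $\check\pi(i,k)$ be the probability with which the learner's output takes action $1$ at $(i,k)$, and let $\hat v_i$ maximize it over $k$. Fano's inequality, applied conditionally on the other coordinates of $v$, gives
$$\mathbb P(\hat v_i\ne v_i)\ge1-\frac14-\frac{\log2}{\log M}\ge\frac14.$$
The fraction $Z$ of wrongly decoded blocks thus has mean at least $1/4$. Since $Z\le1$, it follows that $\mathbb P(Z\ge1/8)\ge1/7$.

In a wrongly decoded block, $\{1-\check\pi(i,v_i)\}+\check\pi(i,\hat v_i)\ge1$, so the block contributes at least $gz/b$ to the suboptimality. No context contributes negatively. Hence $\mathcal L(\check\pi)\ge gzZ=\varepsilon Z/4$, and some $v$ satisfies $\mathbb P_v\{\mathcal L(\check\pi)\ge\varepsilon/32\}\ge1/7$. ∎
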